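\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Estimation of Noise Variance for Matrices of Nearly Full Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the rank of an otherwise arbitrary $m\times n$ signal can be if the variance of additive Gaussian noise is to remain estimable. Let $m\le n$ be comparable, let the rank be at most $m-k$, and let $\ell$ be the logarithmic mean of the kernel dimensions $k$ and $k+n-m$. For nearly full rank, the minimax relative error has order $\min\{1,(n/(\ell\log n))^2\}$. Consistent estimation is possible for square matrices exactly when $k\gg n/\log n$, and for a fixed aspect ratio below one exactly when $k=m^{1-o(1)}$. We also find a sharp threshold. A standard Gaussian $n\times n$ matrix can be imitated in total variation by a signal of corank $\kappa n/\log n$ plus noise of level $\sigma<1$ if $\kappa<-2\log(1-\sigma^2)$, and not if $\kappa>-2\log(1-\sigma^2)$.
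\end{abstract}
\maketitle

\section{Introduction}
Let $M$ be an unknown $m\times n$ matrix with $m\le n$, and suppose that we see $X=M+\sigma A$, where $A$ has independent $N(0,1)$ entries. Spectral estimators of $M$, such as Chatterjee's USVT algorithm \cite{Chatterjee}, need the value of $\sigma$, which usually has to be estimated from $X$ itself.

Several estimators are available when the rank is small. Kritchman and Nadler \cite{KN} gave an iterative one. Shabalin and Nobel \cite{SN} fitted the Mar\v{c}enko--Pastur law in Kolmogorov distance, and Gavish and Donoho \cite{GD} rescaled the median singular value. Ying \cite{Ying} proposed a numerical method for signals with few distinct spectral values. Minimax rates are known in the sparse vector model \cite{CCNT}, and have been studied for signals drawn from a known law \cite{Shen}.

Azadkia \cite{Azadkia} bounded the mean squared error of the median estimator with no condition on the rank. Her bound restricts the size of $M$ instead, through its nuclear norm. Some restriction is needed, since a matrix $M$ with i.i.d.\ Gaussian entries is simply more noise.

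This leads to our question. If the size of $M$ is left free, how much of the rank assumption can be dropped? The median can be made arbitrarily large as soon as the rank exceeds $m/2$. We show that the true limit is at rank $m-o(m)$, and we locate it. The answer is quite different for square and for rectangular matrices. To our knowledge this regime has not been studied before.

The lower bounds use moment matching, which goes back to \cite{LNS,CL} and was applied to singular values by Th\'epaut and Verzelen \cite{TV}. Here we must move the singular values of a signal of almost full rank, so there is no large subspace in which the data are pure noise. Our main tool, Lemma~\ref{cycles}, is an inequality for divided differences that holds at every spectrum with distinct values. It shows that the gradient of the power of any test, read as a function on the spectrum, is almost analytic. Its ingredients have precedents. Divided differences describe the derivatives of spectral functions \cite{Sendov}, and cycles govern likelihood ratios in spiked models \cite{BM}. The region of analyticity is the one in Biane's study of free convolution \cite{Biane}. The upper bounds invert the equation of Dozier and Silverstein \cite{DS}, as in free deconvolution \cite{ATV}.

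Section~\ref{main} states the results, Section~\ref{examples} works out some cases, and Section~\ref{proofs} contains the proofs.

\section{Set up and Main Results}\label{main}
\subsection{Definitions and Notation}
Fix $\gamma_0\in(0,1]$ and assume $\gamma_0n\le m\le n$. Put $d=n-m$ and $\delta=d/n$. For $1\le k\le m$, let $\mathcal M_k$ be the set of real $m\times n$ matrices of rank at most $m-k$. Their left and right kernels have dimensions at least $k$ and $k+d$. The logarithmic mean of these numbers is
\[
\ell=\frac{d}{\log(1+d/k)}\qquad(\ell=k\text{ if }d=0).
\]
It lies between $k$ and $k+d$ and increases with $d$, so
\begin{equation}\label{ell}
n/\ell\ge\log(1+n/k).
\end{equation}
We measure an estimator $\hat\sigma$ by its truncated relative mean squared error,
\[
\mathcal R_k(\hat\sigma)=\sup_{M\in\mathcal M_k,\ \sigma>0}\ee\min\{1,(\hat\sigma/\sigma-1)^2\}.
\]
Write $\lambda_1(Y)\ge\dots\ge\lambda_m(Y)$ for the singular values of $Y$ and $\FF_Y$ for their empirical distribution function. Let $\bar\FF_{M,\sigma}=\ee\FF_X$.

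\subsection{Estimation of $\sigma$}
Let $(\tilde M,\tilde\sigma)$ minimize $\|\FF_X-\bar\FF_{M,\sigma}\|_\infty$ over $\mathcal M_k\times(0,\infty)$, to within $1/n$. A measurable choice can be made from a countable dense set. This is the idea of \cite{SN}, with the signal fitted along with the noise level. We make no claim about its running time.

\begin{theorem}\label{rate}
There are positive constants $c_0,c,C,n_0$, depending only on $\gamma_0$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] For $1\le k\le m$,
\[
\mathcal R_k(\tilde\sigma)\le C\min\Big\{1,\Big(\frac{n}{\ell\log n}\Big)^4\Big\}.
\]
\item[(b)] For $1\le k\le c_0m$ and every estimator $\hat\sigma$,
\[
\mathcal R_k(\hat\sigma)\ge c\min\Big\{1,\Big(\frac{n}{\ell\log n}\Big)^4\Big\}.
\]
\end{enumerate}
\end{theorem}

Since $\ell\ge k$, it follows for any sequence $k=k_n$ that $\sigma$ can be estimated consistently over $\mathcal M_k$ if and only if $\ell\log n/n\to\infty$.

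\subsection{The kernel that pure noise can hide}
For square matrices the critical corank has order $n/\log n$. Against pure noise we can find the constant.

\begin{theorem}\label{sharp}
Let $m=n$, fix $\sigma\in(0,1)$ and $\kappa>0$, and put
\[
k=\Big\lfloor\frac{\kappa n}{\log n}\Big\rfloor,\qquad \kappa_*=2\log\frac1{1-\sigma^2}.
\]
\begin{enumerate}
\item[(a)] If $\kappa<\kappa_*$, there is a random $M\in\mathcal M_k$, independent of $A$, such that the total variation distance between the laws of $M+\sigma A$ and $A$ tends to zero.
\item[(b)] If $\kappa>\kappa_*$, there is a test of $X=A$ against $X=M+\sigma A$ whose error probabilities tend to zero uniformly over $M\in\mathcal M_k$. The test does not depend on $\sigma$ or $\kappa$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{examples}
The rates are logarithmic, so we illustrate them by asymptotic cases. The criterion of Theorem~\ref{rate} reads as follows.
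\begin{center}
\begin{tabular}{l|l}
Shape & Consistent estimation is possible if and only if\\ \hline
$n-m=O(n/\log n)$ & $k\log n/n\to\infty$\\
$n-m\asymp n/\sqrt{\log n}$ & $k=n\exp(-o(\sqrt{\log n}))$\\
$m/n\to\gamma\in(0,1)$ & $k=n^{1-o(1)}$
\end{tabular}
\end{center}
In the last case the best relative error for $k\le c_0m$ has order $(\log(m/k)/\log m)^2$.

For instance, take $k\asymp m/(\log m)^2$. If $n=2m$, the best relative error has order $(\log\log m/\log m)^2$. If $n=m$, Theorem~\ref{sharp}(a) applies for every $\sigma<1$, so the noise level cannot be estimated even within a constant factor.

\section{Proofs}\label{proofs}
Throughout, $n$ is large. The positive constants $c,C$ may change between occurrences and depend only on parameters declared fixed. The Chebyshev polynomials are $T_j$ and $U_j$. We divide the data by $\sqrt n$, so from now on the model is $M+\sigma Z$ with $Z=A/\sqrt n$, and $\bar\FF_{M,\sigma}$ refers to this model. Lemmas are stated where they are first needed and proved in Section~\ref{lemmas}.

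For $Y=M+\sqrt t\,Z$ and $z=x+\ii\eta$ with $\eta>0$, define
\[
\hat g(z)=\frac1n\sum_{i=1}^m\frac{z}{z^2-\lambda_i(Y)^2},\qquad g=\ee\hat g,\qquad
\omega_2=z-tg,\qquad\omega_1=\omega_2-\frac{t\delta}{z}.
\]
Note that $\im\omega_1\ge\im\omega_2\ge\eta$. The following estimates are of a standard kind.

\begin{lemma}\label{standard}
For every $M$ and $t>0$ the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-1/n$, $\|\FF_Y-\ee\FF_Y\|_\infty\le n^{-1/3}$.
\item[(b)] If $t\le1$ and $\eta\le3$, then $\ee|\hat g-g|\le C/(n\eta^2)$ and
\[
|g-\tilde g|\le\frac{C}{n\eta^4},\qquad\text{where}\quad
\tilde g=\frac1n\sum_{i=1}^m\frac{\omega_2}{\omega_1\omega_2-\lambda_i(M)^2}.
\]
\item[(c)] With probability at least $1-1/n$, $\lambda_j(Y)\ge c\sqrt t\,(n-j)/n$ for all $j\le\min\{m,n-\sqrt n\}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{rate}}
\begin{proof}[Proof of part (a)]
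By Lemma~\ref{standard}(a), $\|\bar\FF_{\tilde M,\tilde\sigma}-\bar\FF_{M,\sigma}\|_\infty\le3n^{-1/3}$ outside an event of probability $1/n$, which contributes negligibly to the risk. Rescale so that the smaller of $\sigma$ and $\tilde\sigma$ is $1$. It is enough to show that
\[
M_0\in\mathcal M_k,\qquad\|\bar\FF_{M_0,1}-\bar\FF_{M_1,\sqrt{1+t}}\|_\infty\le3n^{-1/3}
\]
implies $s:=\min\{1,\sqrt t\}\le Cn/(\ell\log n)$.

Let $W=M_1+\sqrt t\,Z'$, with $Z'$ an independent copy of $Z$. Since $\bar\FF_{W,1}=\ee[\FF_{W+Z}\mid W]$, Jensen's inequality gives $\ee\|\bar\FF_{W,1}-\bar\FF_{M_1,\sqrt{1+t}}\|_\infty\le2n^{-1/3}$. We can therefore fix a realization of $W$ that satisfies the bounds of Lemma~\ref{standard}(c) and
\begin{equation}\label{close}
\|\bar\FF_{W,1}-\bar\FF_{M_0,1}\|_\infty\le7n^{-1/3}.
\end{equation}

We first remove the common noise. For $B\in\{W,M_0\}$ put $Q_B(w)=n^{-1}\sum_i(w+\lambda_i(B)^2)^{-1}$. For the matrix $B+Z$ and $\eta\in[1,3]$, write $g(\ii\eta)=-\ii h_B$. Lemma~\ref{standard}(b) says that
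\[
Q_B(w_B)=\frac{h_B}{\eta+h_B}+O(1/n),\qquad w_B=(\eta+h_B)(\eta+h_B+\delta/\eta).
\]
Since $0\le h_B\le(1-\delta)/\eta$, the values of $w_B$ cover $[4,9]$. By \eqref{close}, $|h_W-h_{M_0}|\le Cn^{-1/3}$. Each $Q_B$ is $1$-Lipschitz on $[1,\infty)$, so $|Q_W-Q_{M_0}|\le Cn^{-1/3}$ on $[4,9]$.

Both functions are analytic and bounded by $1$ on $\operatorname{Re}w>1$. The two-constants theorem gives $|Q_W-Q_{M_0}|\le Cn^{-c}$ on $|w-6|\le1$, and the same bound follows for the Taylor coefficients of the difference at $6$. Put $y(x)=x^2/(6+x^2)$. A polynomial $p$ of degree at most $3K$ that is bounded by $1$ on $[0,1]$ has coefficients at most $C^K$ in the powers of $1-y$. Hence there are small constants $c_1,c_2$ such that, for $K=\lfloor c_1\log n\rfloor$ and all such $p$,
\begin{equation}\label{moments}
\frac1n\Big|\sum_ip\big(y(\lambda_i(W))\big)-\sum_ip\big(y(\lambda_i(M_0))\big)\Big|\le n^{-2c_2}.
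\end{equation}

Next we use the kernel. By the choice of $W$, we have $y(\lambda_j(W))\ge(c_3s(n-j)/n)^2$ for all but $2\sqrt n$ indices $j$, with a small constant $c_3$. Put $y_0=(c_3s\delta)^2$ and, writing $y=\sin^2\theta$, take
\[
p(y)=\Big(\frac{\sin K\theta}{K\sin\theta}\Big)^2\,
\frac{T_K\big((1+y_0-2y)/(1-y_0)\big)^2}{T_K\big((1+y_0)/(1-y_0)\big)^2}.
\]
Then $p(0)=1$ and $0\le p\le1$ on $[0,1]$. On $[y_0,1]$ we have $p(y)\le4e^{-4K\sqrt{y_0}}\min\{1,1/(K^2y)\}$. Since $M_0$ has $k$ zero singular values, \eqref{moments} gives
\[
\frac kn\le n^{-2c_2}+2n^{-1/2}+\frac{C}{Ks}\,e^{-4c_3\delta Ks}.
\]
If $k<n^{1-c_2}$, the desired bound on $s$ follows from \eqref{ell}. Otherwise the first two terms can be absorbed, and $Ks\,e^{4c_3\delta Ks}\le Cn/k$. For $d=0$ this is the claim. For $d>0$, put $v=4c_3\delta Ks$. Then $e^v-1\le ve^v\le Cd/k$, so $v\le C\log(1+d/k)$. This says $Ks\le Cn/\ell$.
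\end{proof}

For $\lambda\in\mathbb R^m$, let $\operatorname{diag}(\lambda)$ be the $m\times n$ diagonal matrix with entries $\lambda_i$. Let $\pp_\lambda$ be the law of $O_1\operatorname{diag}(\lambda)O_2+\sigma Z$, where $O_1,O_2$ are independent Haar orthogonal matrices. Both lower bounds come from the next two lemmas.

\begin{lemma}\label{analytic}
Fix $\sigma,\eta,\epsilon>0$ and a closed solid ellipse $D\subset\mathbb C$ centered at $0$. Suppose that
\begin{equation}\label{domain}
\frac{\sigma^2}{2n}\sum_{i=1}^m\sum_\pm\frac1{|w\pm\lambda_i|^2+\eta^2}\ge1+\epsilon\qquad\text{for all }w\in D.
\end{equation}
Let $u(\lambda)=\pp_\lambda(\mathcal B)$ for a Borel set $\mathcal B$. If $h\in\mathbb R^m$ is supported on the indices for which $\lambda_i$ is interior to $D$, then
\[
|\langle h,\nabla u(\lambda)\rangle|\le C\max_{w\in\partial D}\Big|\sum_i\frac{h_i\lambda_i}{w^2-\lambda_i^2}\Big|+Ce^{-c\sqrt n}\|h\|_1.
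\]
\end{lemma}

\begin{lemma}\label{path}
Fix $b>0$, and let $K=O(\log n)$ and $1\le\Lambda\le n^{1/100}$. Let $\mu,\mu'$ be probability measures on $[0,\infty)$ such that $\mu-\mu'$ is supported on $[0,b]$ and annihilates the even polynomials of degree at most $2K$. Suppose both dominate an atomless measure $\mu_0$ on $[0,b]$ with
\begin{equation}\label{gram}
\max_{[0,b]}f^2\le\Lambda\int f^2\,d\mu_0\qquad\text{for all real odd polynomials $f$ of degree $<2K$.}
\end{equation}
If the empirical law of $\lambda\in[0,\infty)^m$ is within $n^{-1/21}$ of $\mu$ in Kolmogorov distance, there is a Lipschitz path $\lambda(s)$, $0\le s\le1$, starting at $\lambda$, with these properties.
\begin{enumerate}
\item[(i)] Only coordinates starting in $[0,b]$ move, and they satisfy $|\lambda_i(s)|\le b+o(1)$. The $\ell_1$ length of the path is at most $n\Lambda(\log n)^C$.
\item[(ii)] The sums $\sum_i\lambda_i(s)^{2j}$, $j\le K$, are constant.
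\item[(iii)] The empirical law of $\lambda(s)$ stays within $o(1)$, in L\'evy distance, of a convex combination of $\mu$ and $\mu'$.
\item[(iv)] At least $m\mu'(\{0\})-Cn^{20/21}$ coordinates of $\lambda(1)$ vanish.
\end{enumerate}
\end{lemma}

We combine them as follows. Suppose that \eqref{domain} holds along the path and that the moving coordinates stay inside $D$. Suppose also that, for each $w\in\partial D$, the function $x/(w^2-x^2)$ is within $\vartheta$ of an odd polynomial of degree less than $2K$ on the range of those coordinates. By (ii), the velocity of the path annihilates such polynomials. Integrating Lemma~\ref{analytic} along the path gives
\begin{equation}\label{tv}
\tv(\pp_{\lambda(0)},\pp_{\lambda(1)})\le n\Lambda(\log n)^C(\vartheta+e^{-c\sqrt n}).
\end{equation}

The last lemma supplies a starting point for the path.

\begin{lemma}\label{density}
Let $(2\log n)^{-2}\le t\le1$, and let the nonzero singular values of $M_1$ be $\sqrt t\tan(\pi j/(m+2))$, $1\le j\le m/2$. Put $W=M_1+\sqrt t\,Z$. There are a constant $C_1$ and a probability density $\rho$ on $[0,\infty)$ such that
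\[
\rho(x)\ge\frac{c\sqrt t}{x^2+t}\qquad\text{for }C_1\delta\sqrt t\le x\le1,
\]
and, with probability at least $1-1/n$, $\FF_W$ is uniformly within $n^{-1/21}$ of the distribution function of $\rho$.
\end{lemma}

\begin{proof}[Proof of part (b)]
Put $R=\sqrt{\gamma_0/20}$, $b=R/10$ and $K=\lceil\log n\rceil$. For a small constant $c_*$, put
\[
v=c_*\min\{n/\ell,K\},\qquad t=(v/K)^2,\qquad a=C_1\delta\sqrt t.
\]
The constants in the construction below do not depend on $c_*$. We take $c_*$ small enough that $a\le b/2$ and $3\sqrt t\le b$. Once $c_*$ is chosen, \eqref{ell} lets us choose $c_0$ so that $v\ge1$. Let $M_1,W,\rho$ be as in Lemma~\ref{density}, and let $\mu=\rho\,dx$.

We first represent evaluation at $0$ by a function on $[a,b]$. Substitute $x^2=a^2+(b^2-a^2)\sin^2\theta$ with $0\le\theta\le\pi/2$. The point $x=0$ corresponds to $\theta=\ii\beta$, where $\sinh\beta=a/\sqrt{b^2-a^2}$. If $p$ is an even polynomial of degree at most $2K$, then $p(x)\sin2\theta$ is a combination of $\sin2j\theta$, $1\le j\le K+1$. Evaluating this sine series at $\ii\beta$ gives $p(0)=\int_a^bp\,\xi\,dx$, where
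\[
\xi(x)=\frac{8x}{\pi(b^2-a^2)}\sum_{j\ge1}\chi(j/K)\,\frac{\sinh2j\beta}{\sinh2\beta}\,\sin2j\theta.
\]
Here $\chi$ is a fixed smooth even function, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. The ratio is read as $j$ if $\beta=0$.

The coefficients in the sum are $K\psi(j/K)$ for an odd function $\psi$ whose derivatives of order at most three are $O(e^{CKa})$. After three summations by parts over $j\in\mathbb Z$, the sum is at most $Ce^{CKa}K^2(1+K\theta)^{-3}$ in absolute value. Using $1+Kx\le(1+Ka)(1+K\theta)$ and then $K\sqrt t=v\ge1$, we get
\[
|\xi(x)|\le\frac{Ce^{C\delta v}K}{(1+Kx)^2}\le Cve^{C\delta v}\frac{\sqrt t}{x^2+t}.
\]
So with $\alpha=ce^{-C\delta v}/v$ we have $\alpha|\xi|\le\rho/2$ on $[a,b]$. Define $\mu'$ from $\mu$ by subtracting $\alpha\xi\,dx$ on $[a,b]$ and adding an atom of mass $\alpha$ at $0$.

The pair $\mu,\mu'$ satisfies the moment condition of Lemma~\ref{path}. Both measures dominate $\mu_0=(c/K)1_{[a,b]}\,dx$. For $f$ as in \eqref{gram}, Chebyshev's growth bound in the variable $x^2$ and Nikolskii's inequality give
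\[
\max_{[0,b]}f^2\le e^{CKa}\max_{[a,b]}f^2\le CK^2e^{CKa}\int_a^bf^2\,dx.
\]
Since $Ka\le C_1c_*K$, for small $c_*$ we may take $\Lambda=n^{1/100}$, and also $\alpha\ge n^{-1/100}$.

The atom is large enough. For small $c_*$ we have $e^{C\delta v}\le\sqrt{1+d/k}$. The logarithmic mean dominates the geometric mean, so $\ell\ge k\sqrt{1+d/k}$. Hence $ve^{C\delta v}\le c_*n/k$. Thus $m\alpha\ge2k$ for small $c_*$, and $m\alpha-Cn^{20/21}\ge k$.

With probability tending to one, Lemma~\ref{path} applies to $\lambda=\lambda(W)$ and $\|Z\|\le3$. By Weyl's inequality, at least $m/2$ coordinates then start in $[0,b]$, and they stay in $[-2b,2b]$. Take $\sigma=1$, $\eta=R$ and $D=\{|w|\le R\}$. Along the path, the left side of \eqref{domain} is at least $\gamma_0/(10R^2)=2$. The Taylor series of $x/(w^2-x^2)$ allows $\vartheta=C5^{-2K}\le n^{-3}$. So \eqref{tv} tends to zero.

Let $M_0=O_1\operatorname{diag}(\lambda(1))O_2$ on this event and $M_0=0$ otherwise. Both $M_0$ and $O_1M_1O_2$ lie in $\mathcal M_k$. With fresh noise $Z'$, the law of $O_1M_1O_2+\sqrt{1+t}\,Z'$ is $\ee\,\pp_{\lambda(W)}$. It is therefore within $o(1)$ of the law of $M_0+Z'$. Every number has relative error at least $t/6$ for one of the two noise levels $1$ and $\sqrt{1+t}$. Hence $\mathcal R_k(\hat\sigma)\ge ct^2$, which is the claim.
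\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}
Put $t=1-\sigma^2$ and $b=2\sqrt t$, and let $\nu$ be the semicircle law on $[-b,b]$. For $R>1$ let $D_R=\{\sqrt t(\zeta+1/\zeta):1\le|\zeta|\le R\}$. If $w=\sqrt t(\zeta+1/\zeta)$ with $|\zeta|>1$, then
\begin{equation}\label{series}
\frac1{w-x}=\frac1{\sqrt t}\sum_{j\ge0}\zeta^{-j-1}U_j(x/b),\qquad
\int\frac{d\nu(x)}{|w-x|^2}=\frac1{t(|\zeta|^2-1)},
\end{equation}
because the $U_j(x/b)$ are orthonormal for $\nu$. For odd $L$, let $\nu_L$ be the Gauss quadrature measure of $\nu$ on the zeros of $U_L(x/b)$. It has the same moments as $\nu$ up to degree $2L-1$, and $\nu_L(\{0\})=2/(L+1)$.

Let $g_0$ be the solution of $g_0=1/(z-g_0)$ with $|g_0|<1$. For $Y=Z$, Lemma~\ref{standard}(b) gives $g=1/(z-g)+e$ with $|e|\le C/(n\eta^4)$. Subtracting the two equations,
\begin{equation}\label{null}
|g-g_0|=|e|\,\Big|1+\frac{g_0}{z-g-g_0}\Big|\le\frac C{n\eta^5}.
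\end{equation}

\begin{proof}[Proof of part (a)]
Choose $1<R<t^{-1/2}$ and $\epsilon\in(0,1)$ with $4(1-\epsilon)\log R>(1+\epsilon)\kappa$. Let $L$ be odd with $L\sim(1+\epsilon)\log n/(2\log R)$, and put $K=L-1$. Let $\mu$ and $\mu'$ be the images of $\nu$ and $\epsilon\nu+(1-\epsilon)\nu_L$ under $x\mapsto|x|$. Take $\mu_0=\epsilon\mu$. Since $|U_j|\le j+1$ on $[-1,1]$, condition \eqref{gram} holds with $\Lambda=CK^3$.

Let $W=\sqrt t\,Z$. By \eqref{null} with $\eta=n^{-1/10}$, the symmetrized mean singular value law of $Z$ and the standard semicircle law are within $O(\eta)$ in total variation after Cauchy smoothing at scale $\eta$. This smoothing moves a law by $O(\sqrt\eta)$ in L\'evy distance, and $\mu$ has a bounded density. So, by Lemma~\ref{standard}(a), Lemma~\ref{path} applies to $\lambda(W)$ with probability at least $1-1/n$. By (iv) and the choice of $L$, the endpoint has at least $k$ zero coordinates.

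By \eqref{series}, on $D_R$ we have
\[
\sigma^2\int\frac{d\nu(x)}{|w-x|^2}\ge\frac{1-t}{t(R^2-1)}>1,
\]
the integral being infinite on $[-b,b]$. By monotone convergence and compactness, the left side stays above a constant larger than $1$ when a small fixed $\eta^2$ is added to the denominator. Since $\mu'\to\mu$ weakly, (iii) gives \eqref{domain} for $D_R$ along the path, with a fixed margin.

Truncating the odd part of the series in \eqref{series} gives $\vartheta=R^{-2K}e^{o(K)}=n^{-1-\epsilon+o(1)}$. So \eqref{tv} tends to zero. The law of $Z$ is $\ee\,\pp_{\lambda(W)}$. We may therefore take $M=O_1\operatorname{diag}(\lambda(1))O_2$, with $M=0$ on the exceptional event.
\end{proof}

\begin{proof}[Proof of part (b)]
Compute $\hat g$ from the data, and reject pure noise when
\[
\hat\Delta=\iint_{|z|\le3,\ \eta>0}\eta^5\,|\hat g(z)-g_0(z)|\,dx\,d\eta>\frac{\log n}{n}.
\]
Let $\Delta$ be the same integral with $g$ in place of $\hat g$. Under either hypothesis $\ee|\hat\Delta-\Delta|\le C/n$. Under pure noise $\Delta\le C/n$ by \eqref{null}. It remains to show that $\Delta\ge n^{-1+c}$ for every $M\in\mathcal M_k$.

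Choose $t^{-1/2}<R\le2t^{-1/2}$ and $\epsilon>0$ with $4\log R<(1-\epsilon)\kappa$. Let $L$ be odd with $L\sim(1-\epsilon)\log n/(2\log R)$. The polynomial
\[
p(x)=\Big(\frac{b\,U_L(x/b)}{(L+1)x}\Big)^2
\]
is nonnegative on $\mathbb R$ and has $p(0)=1$. Quadrature gives $\int p\,d\nu=2/(L+1)$.

Let $\nu_M$ be the uniform law on the points $\pm\lambda_i(M)$, and put $G(w)=\int(w-x)^{-1}d(\nu_M-\nu)(x)$. The map $w=z-\sigma^2g_0=1/g_0+tg_0$ sends the upper half-plane conformally onto its part outside $D_{t^{-1/2}}$. By \eqref{series}, $\int(w-x)^{-1}d\nu=g_0(z)$. Lemma~\ref{standard}(b) gives $\int(z-\sigma^2g-x)^{-1}d\nu_M=g+O(1/(n\eta^4))$. The Cauchy transform of $\nu_M$ is $\eta^{-2}$-Lipschitz on $\im w\ge\eta$. Therefore
\begin{equation}\label{G}
|G(w)|\le C\eta^{-2}|g(z)-g_0(z)|+C/(n\eta^4).
\end{equation}

Fix a smooth function $\chi$ on $\mathbb C$ that equals $1$ near $D_{t^{-1/2}}$, is supported in $D_R$, is nonnegative on $\mathbb R$, and satisfies $|\bar\partial\chi(w)|\le C|\im w|^7$. For the last property, use the extension $\sum_{j\le7}\chi^{(j)}(x)(\ii y)^j/j!$ near the real axis. On the upper half of the support of $\bar\partial\chi$ we have $|z|\le3$, $\im w\le C\eta$, $|dw/dz|\le C$ and $|p(w)|\le CR^{2L}$. The lower half is handled by conjugation. The Cauchy--Pompeiu formula and \eqref{G} give
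\[
\frac kn-\frac2{L+1}\le\int p\chi\,d(\nu_M-\nu)=-\frac1\pi\iint p\,\bar\partial\chi\,G\le CR^{2L}\Big(\Delta+\frac1n\Big).
\]
The left side is at least $c/\log n$, and $R^{2L}=n^{1-\epsilon+o(1)}$. Hence $\Delta\ge n^{-1+\epsilon/2}$.
\end{proof}

\subsection{Proofs of the lemmas}\label{lemmas}
We begin with the inequality behind Lemma~\ref{analytic}. Let $u(\lambda)=\pp_\lambda(\mathcal B)$, and fix $\lambda$ with the $|\lambda_i|$ distinct and nonzero. Call the $2m$ points $\pm\lambda_i$ nodes, and define $\phi(\pm\lambda_i)=\pm\partial_iu(\lambda)$. A set $S$ of nodes is \emph{admissible} if it contains no pair $\{z,-z\}$. Its divided difference is
\[
\phi[S]=\sum_{z\in S}\frac{\phi(z)}{\prod_{y\in S\setminus\{z\}}(z-y)}.
\]

\begin{lemma}\label{cycles}
With $\tau=\sigma^2/(2n)$,
\[
\sum_{S\ne\emptyset\ \mathrm{admissible}}(|S|-1)!\,\tau^{|S|}\,\phi[S]^2\le1.
\]
\end{lemma}

\begin{proof}
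Put $F(Y)=\pp(O_1YO_2\in\mathcal B)$ and $\bar u(M)=\ee F(M+\sqrt{2\tau}A)$. Then $\bar u$ is smooth, depends only on singular values, and equals $u(\lambda)$ at $\operatorname{diag}(\lambda)$. Let $E_{ij}$ be the matrix units. Consider the coordinates of $A$ along the orthonormal directions $E_{ii}$ and $(E_{ij}\pm E_{ji})/\sqrt2$, $i<j\le m$. By Gaussian integration by parts, the Hermite coefficient of $F(\operatorname{diag}(\lambda)+\sqrt{2\tau}A)$ on a product of $r$ distinct coordinates is $(2\tau)^{r/2}$ times the corresponding mixed derivative of $\bar u$. By Bessel's inequality, the squares of all the normalized Hermite coefficients sum to at most $1$.

Let $S=\{\varepsilon_i\lambda_i:i\in I\}$ have $r\ge3$ elements. Choose a cycle through $I$. For each of its edges $e=\{i,j\}$, add $y_e(\varepsilon_iE_{ij}+\varepsilon_jE_{ji})$ to $\operatorname{diag}(\lambda)$. Multiplying row $i$ by $\varepsilon_i$ makes the block on $I$ symmetric, with diagonal $S$ and with the $y_e$ on the cycle. Its characteristic polynomial is
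\[
\prod_{z\in S}(x-z)-2\prod_ey_e+\big(\text{a polynomial in $x$ and the $y_e^2$ that vanishes at $y=0$}\big).
\]
The roots are simple at $y=0$, so $\bar u$ is locally a smooth function of the $y_e^2$ and of $\prod_ey_e$. Its mixed derivative in all the $y_e$ at $0$ is its derivative in $\prod_ey_e$. In that variable the root $z$ moves at speed $2/\prod_{y\in S\setminus\{z\}}(z-y)$. So the mixed derivative is $2\phi[S]$.

Each direction used has norm $\sqrt2$, so the squared Hermite coefficient is $4\tau^r\phi[S]^2$. There are $(r-1)!/2$ cycles. The set of coordinates used determines the cycle, and it determines $S$ up to an overall sign. Thus $S$ and $-S$ together account for $2(r-1)!\,\tau^r\phi[S]^2$, which is their share of the sum.

For $r=2$ there is one edge, and the second derivative in $y_e$ is $2\phi[S]$. The coefficient of the second normalized Hermite polynomial then has square $2\tau^2\phi[S]^2$. For $r=1$, the direction $E_{ii}$ gives $2\tau\phi(\lambda_i)^2$. Again these are the shares of $S$ and $-S$.
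\end{proof}

\begin{proof}[Proof of Lemma~\ref{analytic}]
By continuity, after halving $\epsilon$, we may assume that the $|\lambda_i|$ are distinct and nonzero. We extend $\phi$ to $D$ by interpolating at random nodes.

Given small weights $p_z\ge0$, form an admissible set $J$ as follows. Independently for each $i$, include $\lambda_i$ with probability $p_{\lambda_i}$, include $-\lambda_i$ with probability $p_{-\lambda_i}$, and otherwise include neither. Let $I_J$ be the Lagrange interpolant of $\phi$ on $J$, with $I_\emptyset=0$. Put $\Psi(p,w)=\ee I_J(w)$. This is a polynomial in $w$, and it is affine in each pair $(p_z,p_{-z})$. Newton's formula gives
\[
\frac{\partial\Psi}{\partial p_z}=\ee\Big[\phi[J\cup\{z\}]\prod_{y\in J}(w-y)\ \Big|\ z,-z\notin J\Big].
\]
Put $P=\sum_zp_z$, $q=2\max_zp_z$ and $B^2=e^{2q}\tau^{-1}\sum_zp_z^2|w-z|^2$. The conditional probability of a given $J$ is at most $e^{-P+q(|J|+1)}\prod_{y\in J}p_y$. By the Cauchy--Schwarz inequality,
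\[
\Big|\frac{\partial\Psi}{\partial p_z}\Big|^2\le e^{2q-2P}
\Big(\sum_J\frac{|J|!\,\tau^{|J|+1}}{|J|+1}\,\phi[J\cup\{z\}]^2\Big)
\Big(\frac1\tau\sum_{r\ge0}\frac{(r+1)B^{2r}}{r!^2}\Big).
\]
By Lemma~\ref{cycles}, the first bracket sums over $z$ to at most $1$. Hence
\begin{equation}\label{grad}
\|\nabla_p\Psi(p,w)\|_2\le e^q\tau^{-1/2}(1+B)\,e^{B-P}.
\end{equation}

For $w\in D$ take $p_z(w)=n^{-1/2}/(|w-z|^2+\eta^2)$, and consider the weights $sp(w)$ with $0\le s\le1$. Then $q=O(n^{-1/2})$. Condition \eqref{domain} gives $P\ge cs\sqrt n$ and $B^2\le e^{2q}P^2/(1+\epsilon)$. So \eqref{grad} becomes
\begin{equation}\label{decay}
\|\nabla_p\Psi(sp(w),w)\|_2\le C\sqrt n\,e^{-cs\sqrt n}.
\end{equation}

Let $\Phi(w)=\Psi(p(w),w)$. The vector $p(w)$ and its first derivatives have Euclidean norm at most $C$. Since $\Psi(0,w)=0$, integrating \eqref{decay} over $s$ gives $|\Phi|\le C$ on $D$. The chain rule and \eqref{decay} at $s=1$ give $|\bar\partial\Phi|\le Ce^{-c\sqrt n}$.

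At a node $z\in D$, changing $(p_z,p_{-z})$ to $(1,0)$ turns $\Psi(p,z)$ into $\phi(z)$. As $\Psi$ is affine in this pair, \eqref{decay} gives $|\Phi(z)-\phi(z)|\le Ce^{-c\sqrt n}$. Now apply the Cauchy--Pompeiu formula at the interior nodes $\pm\lambda_i$:
\[
\partial_iu(\lambda)=\frac{\phi(\lambda_i)-\phi(-\lambda_i)}2
=\frac1{2\pi\ii}\oint_{\partial D}\frac{\lambda_i\,\Phi(w)}{w^2-\lambda_i^2}\,dw+O(e^{-c\sqrt n}).
\]
Multiplying by $h_i$ and summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{path}]
Call two measures on $[0,b]$ close if their distribution functions differ by $O(n^{20/21})$. Since $\mu_0\le\mu$, we can write $m\mu_0[0,x]=\psi(m\mu[0,x])$ with $\psi$ nondecreasing, $1$-Lipschitz and zero at $0$. Among the coordinates in $[0,b]$, put the $j$th smallest in $I_1$ if $\lfloor\psi(j)\rfloor>\lfloor\psi(j-1)\rfloor$, and in $I_2$ otherwise. The counting measures of $I_1$ and $I_2$ are close to $m\mu_0$ and $m(\mu-\mu_0)$ on $[0,b]$.

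Use quantiles to choose $|I_2|$ targets in $[0,b]$ whose counting measure is close to $m(\mu'-\mu_0)$. Closeness at $x=0$ gives (iv). Match the coordinates in $I_2$ to the targets in increasing order. Group them by their rank modulo $\lfloor\sqrt n\rfloor$, and move the groups linearly, one after another. Up to $O(1)$, each group carries an equal share of the initial and of the final distribution function. So the counting measure of $I_2$ is always close to a convex combination of $m(\mu-\mu_0)$ and $m(\mu'-\mu_0)$.

We use $I_1$ to correct the moments exactly. For $1\le j\le K$ let $f_j(x)=bT_{2j}(x/b)/(2j)$, so that $f_j'(x)=U_{2j-1}(x/b)$. Define
\begin{align*}
e_j(s)&=\frac1m\sum_{i\in I_2}\big[f_j(\lambda_i(s))-f_j(\lambda_i)\big],\\
\Theta_j(y)&=\frac1m\sum_{i\in I_1}\Big[f_j\Big(\lambda_i+\sum_{l=1}^Ky_lf_l'(\lambda_i)\Big)-f_j(\lambda_i)\Big],\qquad y\in\mathbb R^K.
\end{align*}
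The $f_j$ and their first two derivatives are at most $(\log n)^C$ for $|x|\le b+K^{-2}$. The moment condition therefore gives $\|e(s)\|_2\le(\log n)^Cn^{-1/21}$.

Let $\Gamma$ be the Gram matrix of the $f_j'$ in $L^2(\mu_0)$. These functions are orthonormal for the quarter-circle law on $[0,b]$, so \eqref{gram} gives $\Gamma\succeq I/\Lambda$. On the ball $\|y\|_2\le n^{-1/42}$, the Jacobian of $\Theta$ is within $(\log n)^Cn^{-1/42}\le1/(2\Lambda)$ of $\Gamma$. By the contraction principle, $\Theta$ has a $2\Lambda$-Lipschitz inverse on the ball of radius $n^{-1/42}/(2\Lambda)$ about $0$. This ball contains $-e(s)$.

Put $y(s)=\Theta^{-1}(-e(s))$ and $\lambda_i(s)=\lambda_i+\sum_ly_l(s)f_l'(\lambda_i)$ for $i\in I_1$. This gives (ii). These coordinates move by $o(1)$, which gives (iii). Their total speed is at most $\Lambda(\log n)^C$ times that of the coordinates in $I_2$, whose total path length is at most $mb$. This gives (i). The construction is measurable in $\lambda$.
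\end{proof}

\begin{proof}[Proof of Lemma~\ref{density}]
Take $\eta=n^{-1/10}$ and $\rho(x)=-\frac{2n}{\pi m}\im g(x+\ii\eta)$. This is the density of $|\lambda+\eta\mathcal C|$, where $\lambda$ has distribution function $\ee\FF_W$ and $\mathcal C$ is an independent Cauchy variable. Write $a_i=\lambda_i(M_1)$. By Lemma~\ref{standard}(b), $|g-\tilde g|\le\eta$. Therefore
\[
\im\omega_2\ge-t\im\tilde g=\frac tn\sum_i\frac{|\omega_2|^2\im\omega_1+a_i^2\im\omega_2}{|\omega_1\omega_2-a_i^2|^2},
\]
and so
\begin{equation}\label{ward}
\frac tn\sum_i\frac{|\omega_2|^2+a_i^2}{|\omega_1\omega_2-a_i^2|^2}\le1.
\end{equation}
By Cauchy--Schwarz, $|\tilde g|\le t^{-1/2}$. Hence $|g|\le2t^{-1/2}$ and $\rho\le C\log n$. Smoothing moves a law by $O(\sqrt\eta)$ in L\'evy distance, so the Kolmogorov distance between $\rho\,dx$ and $\ee\FF_W$ is $O(n^{-1/20}\log n)$. Lemma~\ref{standard}(a) now gives the assertion about $\FF_W$.

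Let $C_1\ge1$ and $C_1\delta\sqrt t\le x\le1$. Then $|\omega_2-z|\le2\sqrt t$ and $|\omega_1-\omega_2|\le\sqrt t/C_1$. Let $w=r+\ii v$ be the square root of $\omega_1\omega_2$ in the upper half-plane. We have $|w|^2\le C(x^2+t)$ and $v\ge(\im\omega_1\im\omega_2)^{1/2}\ge\eta$.

The interval $[|r|+v,|r|+2v]$ contains at least $cnv\sqrt t/(x^2+t)$ of the $a_i$. For each of them, $|w^2-a_i^2|^2\le20v^2a_i^2$. So \eqref{ward} gives
\[
v\ge\frac{c\,t^{3/2}}{x^2+t},
\]
with $c$ independent of $C_1$.

We claim that $\im\omega_2\ge cv$. If $x\le10\sqrt t$, then $|w^2-\omega_2^2|\le Ct/C_1$, so $v\le\im\omega_2+\sqrt{Ct/C_1}$. Here $v\ge c\sqrt t$, and a large $C_1$ proves the claim. If $x>10\sqrt t$, then $\omega_1$ and $\omega_2$ lie in the first quadrant and have comparable moduli. So $v\le C\im\omega_1\le C(\im\omega_2+\eta)$, and the claim follows again. Since $\eta=o(t^{3/2})$, we conclude that $-t\im g=\im\omega_2-\eta\ge ct^{3/2}/(x^2+t)$.
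\end{proof}

\begin{proof}[Proof of Lemma~\ref{standard}]
(a) By interlacing, changing one row changes $\FF_Y$ by at most $1/m$. Apply the bounded differences inequality at $n$ equally spaced quantiles of $\ee\FF_Y$, and use monotonicity.

(b) We use the method of \cite{HT}. Let $H_Y=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ and $G=(z-H_Y)^{-1}$. The diagonal blocks of $G$ have traces $n\hat g$ and $n(\hat g+\delta/z)$. The Gaussian Poincar\'e inequality gives $\ee|\hat g-g|^2\le Cn^{-3}\ee\|G^2\|_F^2\le C/(n^2\eta^4)$. Integration by parts gives
\[
\sqrt t\,\ee[H_ZG]=t\,\ee\left[\begin{pmatrix}(\hat g+\delta/z)I&G_{21}^T/n\\G_{12}^T/n&\hat gI\end{pmatrix}G\right].
\]
With $\Omega=\operatorname{diag}(\omega_1I_m,\omega_2I_n)$, it follows that $\|(\Omega-H_M)\ee G-I\|\le C/(n\eta^3)$. Also $\|(\Omega-H_M)^{-1}\|\le1/\eta$. The upper left block of $(\Omega-H_M)^{-1}$ has trace $n\tilde g$, which proves the bound.

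(c) We follow the idea of \cite{SST,BC}. Let $B$ consist of the first $j$ rows of $\sqrt{n/t}\,Y$. Put $r=n-j\ge\sqrt n$ and $q=\lfloor r/4\rfloor$. For a fixed unit vector $v\in\mathbb R^j$, rotate so that $v=e_1$. Then $1/(v^T(BB^T)^{-1}v)$ is the squared distance from the first row to the span of the others. It stochastically dominates $\chi^2_{r+1}$, so
\[
\ee\big(v^T(BB^T)^{-1}v\big)^q\le(2/r)^q.
\]
Average over uniform $v$, for which $\ee v_1^{2q}\ge q!/n^q$. This gives $\ee\lambda_j(B)^{-2q}\le(Cn/r^2)^q$. By Markov's inequality, $\lambda_j(B)\ge cr/\sqrt n$ with probability at least $1-e^{-q}$. Since $\lambda_j(Y)\ge\sqrt{t/n}\,\lambda_j(B)$, a union bound over $j$ finishes the proof.
\end{proof}

\end{document}
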